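# ACCELERATION OF EXTRAPOLATED PROJECTIONS BY AN ERROR IN THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

The extrapolated projection algorithm of Owens and Jones for two linear constraints is meant to start on the first constraint variety. Its convergence factor there can be $1-O(\theta^2)$, where $\theta$ is the smallest nonzero angle between the varieties. This paper studies the unchanged iteration, in exact arithmetic, from a start off that variety. Suppose that the second constraint has finite rank, that the acute principal angles are bounded away from $\pi/2$, and that the starting error has a component normal to the first variety and parallel to the second. Under either of two nondegeneracy conditions, the asymptotic convergence factor is then at most $1-c\theta$. Under the first this holds for almost every start, with an explicit $c$ independent of the size of the error. Under the second it holds with probability arbitrarily close to one. A deterministic accelerated step rule needing no spectral information follows.

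## 1. Introduction

Many linear control problems reduce to the computation of

$$\min\{\|x\|^2: x\in D_1\cap D_2\},\qquad D_i=\{x\in H: L_ix=b_i\},\tag{1}$$

where $H$ is a real Hilbert space, the $L_i$ are bounded linear maps and $D_1\cap D_2\neq\emptyset$. Let $P_i$ be the projection onto $D_i$. With full extrapolation, the algorithm of Owens and Jones (1977) is

$$x_{k+1}=x_k+\lambda_k(P_1P_2x_k-x_k),\qquad \lambda_k=\frac{\|P_2x_k-x_k\|^2}{\|P_1P_2x_k-x_k\|^2}.\tag{2}$$

Their analysis assumes $x_0\in D_1$, as do those of Pierra (1984) and Bauschke, Combettes and Kruk (2006) for related methods. The iterates then stay in $D_1$, and $\lambda_k\ge1$.

Owens and Jones made two numerical observations. The first, that $\lambda_k$ alternates between two values, is explained by the theory of steepest descent (Akaike, 1959; Pronzato, Wynn and Zhigljavsky, 2006). The second was that $\lambda_k$ sometimes fell below one, which they read as a sign of numerical trouble. The variety $D_1$ can indeed be unstable, since (2) multiplies the component normal to $D_1$ by $1-\lambda_k$. For the factors 5.8 and 2.23 of their Table 3, this component grows almost sixfold every two steps. What does the algorithm do once it has left $D_1$?

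This paper shows that the distance to the solution still never increases and that, under the hypotheses of section 2, the instability improves a convergence factor $1-O(\theta^2)$ to $1-c\theta$. Values $\lambda_k<1$ recur with positive frequency as part of this faster motion.

Factors of order $1-c\theta$ are known for conjugate gradients, for suitably tuned relaxed or Chebyshev projection methods (Fält and Giselsson, 2017; Zheng and Chen, 2026), and for gradient steps following an arcsine law (Pronzato and Zhigljavsky, 2011; Kalousek, 2017; Altschuler and Parrilo, 2024). These methods store an extra direction, or use known or estimated spectral bounds. That irregular steps can speed up steepest descent was observed numerically by Raydan and Svaiter (2002) and van den Doel and Ascher (2012). Iteration (2) is a fixed deterministic function of the current point and has no parameters. I know of no earlier proof that such a projection or gradient rule accelerates from almost every start.

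The proof rests on an explicit invariant measure. It is found by a residue calculation of the kind familiar from Boole's transformation and inner functions (Adler and Weiss, 1973; Aaronson, 1978). Under this measure, the starting error evolves as a martingale in reversed time.

## 2. Problem Formulation

Assume throughout that $L_2$ has finite rank. Let $x_\infty$ be the point of $D_1\cap D_2$ nearest to $x_0$. It solves (1) when $x_0$ is the minimum norm point of $D_1$ plus any vector normal to $D_1$. Move the origin to $x_\infty$, so that $D_1,D_2$ become subspaces $U,V$, with projections $P,Q$, and $x_0\perp U\cap V$.

The operator $A=P(I-Q)|_U$ is a positive contraction of finite rank. Its eigenspaces for 0 and 1 are $U\cap V$ and $U\cap V^\perp$. Suppose that it has $n\ge1$ other distinct eigenvalues, and write them as

$$\sigma_i=\sin^2\theta_i,\qquad c_i=1-\sigma_i,\qquad 0<\theta_1<\dots<\theta_n<\pi/2 .$$

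The subspace $U+V^\perp$ is closed, with orthogonal complement $V\cap U^\perp$. Every start outside $U$ therefore has the form

$$x_0=\zeta\,x(a),\qquad x(a)=y+z+\sum_{i=1}^n a_ie_i,\qquad \zeta>0,\quad a\in\mathbb R^n,\tag{3}$$

where

$$y\in V\cap U^\perp,\quad z\in V^\perp,\quad \|y\|^2+\|z\|^2=1,\quad Ae_i=\sigma_ie_i,\quad \|e_i\|^2=1/\sigma_i .$$

We call $\zeta(y+z)$ the *starting error*. The vectors $(I-Q)e_i$ are orthonormal. Put

$$\eta=\|y\|,\qquad z_i=\langle z,(I-Q)e_i\rangle,\qquad \delta=\Big(\|z\|^2-\sum z_i^2\Big)^{1/2}.$$

The second part of the following lemma is a known property of steepest descent, included for comparison.

**Lemma**

*For any start, $\|x_{k+1}\|\le\|Qx_k\|\le\|x_k\|$. If $x_0\in U$, the ratios $\|x_{k+1}\|/\|x_k\|$ are nondecreasing. In particular, if $x_0=\sum a_ie_i$ with $a_1a_n\ne0$, every step satisfies*

$$\frac{\|x_{k+1}\|^2}{\|x_k\|^2}\ \ge\ 1-\frac{\sin^2\theta_1}{\sin^2\theta_n}\,\frac{|a|^4}{a_1^2a_n^2}.\tag{4}$$

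**Proof**

Put $w_\lambda=x_k+\lambda(PQx_k-x_k)$. The quadratic $\langle w_\lambda,w_\lambda-Qx_k\rangle$ has leading coefficient $\|PQx_k-x_k\|^2$, constant term $\|x_k-Qx_k\|^2$ and a root at $\lambda=1$. Its other root is therefore $\lambda_k$. Thus $\|x_{k+1}\|^2=\langle x_{k+1},Qx_k\rangle$, which gives the first assertion.

On $U$ we have $x_{k+1}=x_k-\lambda_kAx_k\perp Ax_k$. Hence $\langle x_{k+2},x_k\rangle=\langle x_{k+1},x_k\rangle=\|x_{k+1}\|^2$, and the Cauchy–Schwarz inequality gives monotonicity. The first squared ratio equals $1-|a|^4/\{(\sum\sigma_ia_i^2)(\sum a_i^2/\sigma_i)\}$, which gives (4). Q.E.D.

A slow start on $D_1$ therefore remains slow. The next result describes what happens off $D_1$.

**Theorem**

*Fix $\zeta,y,z,e_1,\dots,e_n$ in (3) with $\eta>0$, and suppose that either*

*(A) $\delta>0$, or*

*(B) $\delta=0$, $n\ge3$ and $z_1z_2\cdots z_n\ne0$.*

*For Lebesgue almost every $a\in\mathbb R^n$, iteration (2) is defined for all $k$ and has the following properties, where $\omega$ is the lower density of $\{k:\lambda_k>1\}$.*

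*(i) We have $\omega>0$ and*

$$\limsup_{N\to\infty}\|x_N-x_\infty\|^{1/N}\le\exp\Big(-\frac{\omega\eta}{6}\cos\theta_1\cos\theta_n\sin\theta_1\Big).\tag{5}$$

*(ii) In case (A), $\omega\ge\frac15\eta^2\delta^2\cos^2\theta_1$.*

*(iii) The set $\{k:\lambda_k<1\}$ has lower density at least $\frac1{64}\eta^4\cos^2\theta_n$.*

*In case (B), let $a$ have any absolutely continuous probability law and let $\varepsilon>0$. Then $\omega\ge c\,\eta^2\cos^2\theta_1$ with probability at least $1-\varepsilon$. The constant $c>0$ depends only on that law, on $\varepsilon$ and on $z_1,\dots,z_n$, and not on the angles.*

**Proof**

*Step 1. The iteration in coordinates.* We have $PQe_i=c_ie_i$ and $PQ(y+z)=0$. For $x=x(a)$, direct calculation gives

$$R(a):=\|x-Qx\|^2=\delta^2+\sum(a_i+z_i)^2,\qquad C(a):=\|Qx-PQx\|^2=\eta^2+\sum c_ia_i^2,$$

$$\|x-PQx\|^2=1+\sum\sigma_i(a_i^2+2a_iz_i),\qquad \|Qx\|^2=\eta^2+\sum c_ia_i^2/\sigma_i .\tag{6}$$

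Let $\lambda=\lambda(a)$ be the factor in (2), and put $\nu=1-1/\lambda$. Then

$$\nu R(a)=\sum c_i(a_i^2+2a_iz_i)-\eta^2 .\tag{7}$$

One step takes $x(a)$ to $(1-\lambda)x(Sa)$, where

$$(Sa)_i=(1-c_i/\nu)\,a_i .\tag{8}$$

The map $S$ is defined outside a null set. Since (2) is homogeneous, $x_k$ is a multiple of $x(S^ka)$.

*Step 2. An invariant measure.* We show that $S$ preserves

$$d\mu=\frac{|a_1|}{R(a)}\prod_{i=1}^n\frac{da_i}{|a_i|}.\tag{9}$$

Let $a'$ have nonzero coordinates and $R(a')>0$. Substituting $a_i=a_i'\nu/(\nu-c_i)$ in (7) shows that the preimages of $a'$ correspond to the zeros of

$$F(\nu)=R(a')+\frac{\eta^2}{\nu}+\sum\frac{c_ia_i'^2}{\nu-c_i}.$$

(No solution has $R(a)=0$, since the right side of (7) would then be negative.) The function $F$ decreases between its poles and tends to $R(a')$ at infinity. It therefore has $n+1$ simple zeros $\nu_0<0<\nu_1<\dots<\nu_n<c_1$. At each zero, with corresponding preimage $a$, we have $F'(\nu)=-C(a)/\nu^2$. Partial fractions give

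$$\frac{R(a')}{(\xi-c_1)F(\xi)}=\sum_{j=0}^n\frac{p_j}{\xi-\nu_j},\qquad p_j=\frac{R(a')}{(\nu_j-c_1)F'(\nu_j)}>0 .\tag{10}$$

Expanding (10) at $\xi=\infty$ and at $\xi=0$ yields

$$\sum p_j=1,\qquad \sum\frac{p_j}{\nu_j}=0,\qquad \sum\frac{p_j}{\nu_j^2}=\frac{R(a')}{c_1\eta^2}.\tag{11}$$

By (7), $\partial\nu/\partial a_i=2(c_i-\nu)(a_i+z_i)/R$. In the variables $\log|a_i|$, the derivative of $S$ is the identity plus a matrix of rank one. Its determinant is

$$J=1+\sum\frac{c_ia_i}{\nu(\nu-c_i)}\frac{\partial\nu}{\partial a_i}=-\frac{C(a)}{\nu R(a)}=\frac{\nu F'(\nu)}{R(a)}.$$

At the $j$th preimage, therefore,

$$\frac{|a_1|}{R(a)|J|}=p_j\frac{|a_1'|}{R(a')}.$$

Summing over $j$ proves invariance. In particular, preimages of null sets are null, so almost every orbit is defined for all time and keeps nonzero coordinates.

The same identity shows that, under $\mu$ and conditionally on $S^Na$, the reversed orbit $S^Na,\dots,Sa,a$ is a Markov chain which selects the $j$th preimage with probability $p_j$. Denote its transition operator by $\mathcal P$.

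*Step 3. A law of large numbers.* Write $\Sigma_N\varphi=\sum_{k<N}\varphi(S^ka)$. We claim that, for each bounded measurable $\varphi$,

$$\Sigma_N\varphi=\Sigma_N\mathcal P\varphi+o(N)\quad\text{for almost every }a.\tag{12}$$

Since $\mu$ may be infinite, we first confine the orbit. Let

$$K_k=\{a:|a_i|\ge e^{-k^2},\ 2\le i\le n\},\qquad h^2=\delta^2+\sum_{i\ge2}(a_i+z_i)^2 .$$

The substitution $a_1+z_1=h\tan\phi$ gives $da_1/R=d\phi/h$. In case (A), $1/h$ is at most a constant times $\prod_{i\ge2}(1+|a_i|)^{-1/n}$, so $\mu(K_k)=O(k^{2n})$. In case (B), the same bound on $1/h$ holds outside a small ball about $(-z_2,\dots,-z_n)$. On that ball $a_2,\dots,a_n$ are bounded away from zero, and $1/h$ is integrable because $n-1\ge2$. Again $\mu(K_k)=O(k^{2n})$.

Put $B_k=K_k\setminus S^{-1}K_{k+1}$. If $a\in B_k$, then (8) gives $|\nu-c_i|<2e^{-2k}$ for some $i\ge2$. By (7), $(c_1-\nu)R$ is independent of $a_1$, so $c_1-\nu$ is a constant multiple of $\cos^2\phi$ when $a_2,\dots,a_n$ are fixed. Since $c_1-c_i>0$, for large $k$ the condition confines $\cos^2\phi$ to an interval of length $O(e^{-2k})$, uniformly in $a_2,\dots,a_n$. The corresponding set of $\phi$ has measure $O(e^{-k})$. Hence $\mu(B_k)=O(k^{2n}e^{-k})$.

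By invariance, the set of $a\in K_j$ such that $S^ka\notin K_{j+k}$ for some $k$ has measure at most $\sum_{k\ge j}\mu(B_k)$. This tends to zero as $j\to\infty$. For almost every $a$ there is therefore a $j$ with $S^ka\in K_{j+k}$ for all $k$.

The terms $\varphi(S^ka)-\mathcal P\varphi(S^{k+1}a)$, $k<N$, are bounded martingale differences for the reversed chain. By the inequality of Azuma (1967), the set on which $S^Na\in K_{j+N}$ and their sum exceeds $tN$ in modulus has measure at most

$$2\mu(K_{j+N})\exp\{-t^2N/(8\|\varphi\|_\infty^2)\}.$$

This is summable in $N$ for every $j$ and every $t>0$. The Borel–Cantelli lemma proves (12).

*Step 4. The reversed martingale.* For $x=x(a)$, with successor $x^+$ under (2), define

$$Y=\frac{\eta}{\|x\|},\qquad \rho=\frac{\sqrt R}{\|x\|},\qquad g=\log\frac{\|x\|}{\|x^+\|},\qquad \iota=\mathbf 1_{\{\lambda>1\}} .$$

Then $Y\le1$ and $\Sigma_Ng=\log(\|x_0\|/\|x_N\|)$. The lemma gives $g\ge\rho^2/2$.

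Fix $a'$ and let $a$ be its random preimage. Put

$$Z=Y(a')\Big(1-\frac1\nu\Big)=\frac{Y(a')}{1-\lambda},\qquad \ell(a')=E\max(-Z,0).$$

Then $|Z|=Y(a)e^{g(a)}$, and $Z<0$ exactly when $\lambda(a)>1$. Together with (11), this gives

$$EZ=Y(a'),\qquad \operatorname{Var}Z=\rho(a')^2/c_1,\qquad \ell\ge\mathcal P(Y\iota).\tag{13}$$

Let $\psi(t)=|t|/(1+|t|)$ and $s=\frac12\cos\theta_1$, and take $\varphi=\psi(sYe^g)$. Since $t\psi'(t)\le\frac14$ for $t>0$,

$$\varphi\le\psi(sY)+g/4 .$$

The function $|t|-\psi(t)$ is twice continuously differentiable, with second derivative at most 2. Also $E|Z|=Y(a')+2\ell(a')$. Taylor's theorem and (13) therefore give

$$\mathcal P\varphi\ge\psi(sY)+2s\ell-s^2\rho^2/c_1=\psi(sY)+\ell\cos\theta_1-\rho^2/4 .$$

Applying (12) and $\rho^2\le2g$, we obtain

$$\cos\theta_1\,\Sigma_N\ell\le\tfrac34\Sigma_Ng+o(N).\tag{14}$$

*Step 5. The preimage with $\lambda<1$.* Write $\nu_0=-\tau$, and let $v$ be the corresponding preimage of $a'$. Thus $\lambda(v)=1/(1+\tau)$ and $a_i'-v_i=c_iv_i/\tau$. The equation $F(-\tau)=0$ reads $R(a')=C(v)/\tau+|a'-v|^2$. Hence (10) gives

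$$p_0=\frac{\tau}{\tau+c_1}\cdot\frac{R(a')}{R(a')-|a'-v|^2}=\frac{\tau C(v)+\sum c_i^2v_i^2}{(\tau+c_1)C(v)}.\tag{15}$$

Since $\nu_0<0$, (7) gives $\sum c_i(v_i+z_i)^2<\eta^2+\sum c_iz_i^2\le1-\delta^2$. It follows that

$$R(v)\le1/c_n,\qquad C(v)\le\eta^2+(1+\|z\|)^2\le4 .\tag{16}$$

Put $q=(c_nR(a'))^{-1/2}$. By (16) and the triangle inequality, $|a'-v|\ge(1-q)\sqrt{R(a')}$. Only the zero $\nu_0$ gives $Z>0$. If $q<1$, then (13) and (15) imply

$$\frac{\ell(a')}{Y(a')}=p_0\frac{1+\tau}{\tau}-1\ge\frac{(1-q)^2}{q(2-q)}\ge\frac1{2q}-\frac34 .$$

The final lower bound is trivial if $q\ge1$. As $Y\sqrt R=\eta\rho$, we have proved

$$\eta\rho\cos\theta_n\le2\ell+\tfrac32Y.\tag{17}$$

If $\lambda>1$, then $\|x-PQx\|<\sqrt R$, and so $C\le4R$. By (6), $\sigma_1\|x\|^2\le C+R\le5R$. Thus $\iota\sin\theta_1\le\sqrt5\,\rho\iota$.

Multiply (17) by $\iota$ and sum along the orbit. By (12) and (13), $\Sigma_N(Y\iota)\le\Sigma_N\ell+o(N)$. Hence

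$$\eta\cos\theta_n\sin\theta_1\,\Sigma_N\iota\le\tfrac72\sqrt5\,\Sigma_N\ell+o(N).$$

Combining this with (14), and using $21\sqrt5/8<6$, proves (5).

*Step 6. The densities.* Since $\sum c_i^2v_i^2\le c_1(C(v)-\eta^2)$, equations (15) and (16) give

$$\mathcal P\iota=1-p_0\ge\tfrac14c_1\eta^2\lambda(v).$$

Therefore $\mathcal P\min(1,\lambda)\le5\,\mathcal P\iota/(c_1\eta^2)$, and (12) gives

$$\Sigma_N\iota\ge\tfrac15c_1\eta^2\,\Sigma_N\min(1,\lambda)+o(N).\tag{18}$$

By (7), $1/\lambda\le1+(1-\delta^2)/R$. In case (A) this gives $\lambda\ge\delta^2$, which proves (ii).

In case (B), let $\Omega_t=\{R<t^2\}$ for $0<t\le1$. Outside $\Omega_t$ we have $\lambda\ge t^2/2$, and $\mu(\Omega_t)=O(t^{n-2})$ as $t\to0$. The maximal ergodic inequality holds for $\sigma$-finite invariant measures (Krengel, 1985), and gives

$$\mu\Big\{\sup_N\tfrac1N\Sigma_N\mathbf 1_{\Omega_t}>\tfrac12\Big\}\le2\mu(\Omega_t).$$

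By (18), $\omega\ge c_1\eta^2t^2/20$ almost everywhere outside this set. Letting $t\to0$ shows that $\omega>0$ almost everywhere. Neither $\mu$ nor $\Omega_t$ involves the angles. Since the law of $a$ is absolutely continuous with respect to $\mu$, a choice of $t$ independent of the angles makes the exceptional probability at most $\varepsilon$.

For (iii), it suffices by (12) to show that $p_0\ge c_n\eta^4/64$. Put $\alpha=(\sum c_iv_i^2)^{1/2}$. From (15) and (16),

$$p_0\ge\frac{\tau+c_n\alpha^2/4}{\tau+1}.$$

This is sufficient if $\alpha\ge\eta^2/4$. Otherwise (7) gives $\tau R(v)\ge\eta^2-\alpha^2-2\alpha\ge\frac7{16}\eta^2$. Then $\tau\ge\frac7{16}c_n\eta^2$ by (16), and $p_0\ge c_n\eta^2/4$. Q.E.D.

The size $\zeta$ of the error appears in none of the bounds for case (A), so an arbitrarily small error suffices. In case (B), the constant $c$ may depend on the relative size of the error through the law of $a$. The theorem is asymptotic and concerns one error followed by exact arithmetic. It makes no claim about errors committed at every step, and the numerical constants have not been optimized.

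The hypothesis $\eta>0$ cannot simply be omitted. If $y=0$ and $z\in U^\perp\cap V^\perp$, replacing $U$ by $U+\mathbb Rz$ leaves (2) unchanged and puts $x_0$ on the first variety. The lemma then shows that the convergence never speeds up.

## 3. Illustrative Applications

### 3.1 Control Problems with Finitely Many Side Constraints

Errors with $\eta>0$ exist whenever $\operatorname{rank}L_1>\operatorname{rank}L_2$, because $V\cap U^\perp$ has codimension at most $\operatorname{rank}L_2$ in $U^\perp$. If also $\operatorname{rank}L_2\ge3$, then almost every direction of $z$ satisfies (A) or (B), according as $\operatorname{rank}L_2>n$ or $\operatorname{rank}L_2=n$.

Consider, for example, the linear quadratic problem with finitely many integral constraints in section 3.2 of Owens and Jones (1977). There $D_1$ represents the state equation, and $U^\perp$ is infinite-dimensional. Every violation of the state equation has $\eta>0$, except for those whose normal component lies in one finite-dimensional subspace.

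In their minimum energy problem, by contrast, the whole terminal state is prescribed and $V\cap U^\perp=\{0\}$. That case, which includes their tabulated example, is not covered by the theorem.

### 3.2 A Deterministic Accelerated Rule

The error can also be introduced deliberately and carried as one scalar, so that the iterates themselves remain in $D_1$. Take $x_0\in D_1$ and any $\zeta_0\ne0$, and replace the factor in (2) by

$$\lambda_k=\frac{\|P_2x_k-x_k\|^2+\zeta_k^2}{\|P_1P_2x_k-x_k\|^2+4\zeta_k^2},\qquad \zeta_{k+1}=(1-2\lambda_k)\zeta_k .\tag{19}$$

**Corollary**

*Let $L_2$ have finite rank, let $W=U\ominus(U\cap V)$ be nonzero, and let $\sin^2\theta$ be the smallest eigenvalue of $A$ on $W$. For almost every $x_0-x_\infty\in W$, rule (19) gives*

$$\limsup_{N\to\infty}\|x_N-x_\infty\|^{1/N}\le\exp\{-(\sin\theta)/960\}.$$

**Proof**

In $W\times W\times\mathbb R^2$, let $\tilde U=W\times\{0\}\times\{0\}$, and let $\tilde V$ be the kernel of the coisometry

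$$(w,w',s,t)\mapsto\big((A/2)^{1/2}w+(I-A/2)^{1/2}w',\ t\big).$$

The operator associated with this pair is $A/2$. At the point $(x_k-x_\infty,\,0,\,\zeta_k/\sqrt2,\,\zeta_k/\sqrt2)$, the factor in (2) is twice that in (19), and one step of (2) produces the corresponding point with index $k+1$.

Case (A) holds with $\eta^2=\delta^2=\frac12$. All the angles are at most $\pi/4$, and the smallest has sine $(\sin\theta)/\sqrt2$. Parts (i) and (ii) of the theorem give the result. Q.E.D.

If $x_0$ is the minimum norm point of $D_1$, the conclusion holds for almost every attainable $b_2$, since $L_2$ maps $W$ bijectively onto $L_2U$. No further condition on the ranks or on the largest angle is needed.

## 4. Illustrative Examples

### 4.1 A Discontinuity in the Convergence Factor

In $\mathbb R^6$, with $\theta>0$ small, take

$$D_1=\{\xi_2=\xi_4=\xi_5=\xi_6=0\},\qquad D_2=\{\xi_1\sin\theta=\xi_2\cos\theta,\ \xi_3=\xi_4,\ \xi_6=0\}.$$

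The angles are $\theta$ and $\pi/4$. Start (2) from

$$x_0=(\alpha_1/\sin\theta,\ 0,\ \sqrt2\,\alpha_2,\ 0,\ \varepsilon,\ \varepsilon),\qquad \alpha_1,\alpha_2\in[1,2].$$

If $\varepsilon=0$, (4) gives $\|x_N\|^2\ge(1-13\sin^2\theta)^N\|x_0\|^2$ for every $N$. If $\varepsilon\neq0$, however small, then $\eta^2=\delta^2=\frac12$. For almost every $(\alpha_1,\alpha_2)$, the theorem now gives

$$\limsup_{N\to\infty}\|x_N\|^{1/N}\le\exp\{-(\cos^3\theta\,\sin\theta)/240\}.$$

The asymptotic number of steps per digit falls from order $\theta^{-2}$ to at most order $\theta^{-1}$.

### 4.2 A Single Angle

Let $n=1$ and $\eta,\delta>0$. Then $\mu$ is a multiple of a Cauchy distribution. In the variable $X=1/a_1$, the map $S$ is

$$X\mapsto\frac{\eta^2X-c_1/X-2c_1z_1}{c_1\|z\|^2+\eta^2}.$$

This is an inner function of the upper half-plane, of degree two, with the interior fixed point $-1/(z_1+i\delta)$. Such a map is ergodic for its invariant Cauchy distribution (Aaronson, 1978). Putting $a_1+z_1=\delta\tan\phi$ makes $\phi$ uniformly distributed, and (7) becomes

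$$1/\lambda=\sigma_1+\Gamma\cos^2\phi,\qquad \Gamma=(c_1\|z\|^2+\eta^2)/\delta^2 .$$

For almost every start, the values $1/\lambda_k$ therefore follow the arcsine law on $[\sigma_1,\sigma_1+\Gamma]$.

Each step multiplies the component along $e_1$ by $1-\lambda\sigma_1$, and $\log(\|x(a)\|/|a_1|)$ is $\mu$-integrable. Averaging $\log(1-\lambda\sigma_1)$ over $\phi$ and applying the ergodic theorem gives

$$\lim_{N\to\infty}\|x_N-x_\infty\|^{1/N}=\frac{\sqrt{\sigma_1+\Gamma}-\sqrt{\sigma_1}}{\sqrt{\sigma_1+\Gamma}+\sqrt{\sigma_1}} .$$

This is exactly the Chebyshev factor for that interval, so the order $\theta_1$ in (5) cannot be improved. The example also shows that an error can slow down an easy problem, since the start $a_1e_1$ reaches the solution in one step.

### 4.3 A Single Terminal Constraint

Without the hypotheses of the theorem, the iteration may stall. The scalar integrator in section 4.1 of Owens and Jones (1977) has $n=1$, $\theta_1=\pi/4$ and $\eta=\delta=0$, and we may take $z_1=1$. Equations (7) and (8) show that $1/(1+a_1)$ increases by one at each step. If its initial value is $\varepsilon\in(0,1)$, then

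$$\lambda_k=\frac{2}{1+(k+\varepsilon)^2}.$$

These factors are summable, so $\prod_k(1-\lambda_k/2)>0$. The iterates converge to a point other than $x_\infty$.
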